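# A Short Proof of the Jiang–Sidiropoulos Uniqueness Condition for CANDECOMP/PARAFAC Models with a Full Column Rank Factor

Claude

*Autonomous unpublished manuscript*

***Abstract*—Jiang and Sidiropoulos gave two equivalent necessary and sufficient conditions for uniqueness of a CANDECOMP/PARAFAC (CP) decomposition with nonzero terms and one component matrix of full column rank. Their proof rests on Kruskal's Permutation Lemma. Later proofs avoid the lemma by first showing that any competing decomposition has full column rank factors in its matrix form. We prove the theorem with neither step. Sufficiency takes one homogeneous linear system per term and a comparison of coefficients, and necessity takes one identity. Under the same rank assumption, the argument also yields the conditions of Jiang and Sidiropoulos for constant modulus (CM) models. An independent appendix condenses the known counting proof of the Permutation Lemma.**

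***Index Terms*—CANDECOMP, constant modulus, identifiability, PARAFAC, Permutation Lemma, uniqueness.**

## I. Introduction

Many estimation problems ask for the individual terms of a sum when only the sum is observed. If the terms are rank-one matrices, this is too much to ask, since a matrix of rank two or more has infinitely many shortest decompositions. Three-way arrays behave better. The terms of the model

$$x_{i,j,k}=\sum_{f=1}^{F}a_{i,f}\,b_{j,f}\,c_{k,f},\tag{1}$$

known as CANDECOMP [2] or PARAFAC [3], are often determined by the data. This property underlies applications such as blind multiuser detection [4].

Kruskal [5] proved a sufficient condition for uniqueness, which ten Berge and Sidiropoulos [6] showed is not necessary. Jiang and Sidiropoulos [1] then settled the case in which $\mathbf C=(c_{k,f})$ has full column rank. In that case, a decomposition with nonzero terms is unique exactly when no combination of two or more of the matrices $\mathbf a_f\mathbf b_f^T$, with nonzero coefficients, has rank at most one. They also expressed this condition by quadratic equations.

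The proof in [1] identifies $\mathbf C$ through Kruskal's Permutation Lemma. Domanov and De Lathauwer [7] shortened it using compound matrices, and the tutorial [8] gives a self-contained treatment of Kruskal's condition in the full column rank case. The simplest earlier proof of sufficiency that we know compares the column spaces of two competing decompositions. This *subspace argument* underlies [9] and [10], and [11, Appendix A] gives it for general structured factorizations, using a pseudoinverse.

The proof below needs no preliminary fact about the competing decomposition beyond its form and its number of terms. Compared with [1], it removes the Permutation Lemma. Compared with the subspace argument, which is already short, the gain is more modest: three intermediate claims about rank and independence give way to one homogeneous system per term.

Section II fixes the model, and Section III compares the proofs and credits their ingredients. Section IV proves the theorem. Section V treats an example and CM constraints, and Section VI concludes. The Permutation Lemma is proved in the Appendix.

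### A. Notation

Scalars are real or complex. The superscripts $T$, $H$ and $*$ denote transpose, conjugate transpose and conjugate. The $f$th column of $\mathbf A$ is $\mathbf a_f$, and $\omega(\mathbf y)$ counts the nonzero entries of $\mathbf y$. The Khatri–Rao product $\mathbf A\odot\mathbf B$ has the Kronecker products $\mathbf a_f\otimes\mathbf b_f$ as its columns.

## II. The CP Model and the Uniqueness Problem

Let $\mathbf A$, $\mathbf B$ and $\mathbf C$ be $I\times F$, $J\times F$ and $K\times F$, and put $\mathbf M:=\mathbf A\odot\mathbf B$. Arranged as an $IJ\times K$ matrix, (1) becomes

$$\mathbf X=\mathbf M\mathbf C^T=\sum_{f=1}^F\mathbf m_f\mathbf c_f^T.\tag{2}$$

We assume that no term of (2) is zero. This is automatic when the array has rank $F$, as it does in [1].

Let $\mathcal S$ be the set of all vectors $\mathbf a\otimes\mathbf b$ with $\mathbf a$ of length $I$ and $\mathbf b$ of length $J$. It contains $\mathbf 0$ and is closed under scalar multiplication. A *competing decomposition* is any expression

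$$\mathbf X=\sum_{g=1}^F\bar{\mathbf m}_g\bar{\mathbf c}_g^T,\qquad \bar{\mathbf m}_g\in\mathcal S,\tag{3}$$

in which zero terms are allowed. We call (2) *unique* if every expression (3) consists of the terms of (2) in some order.

This is the usual uniqueness of $(\mathbf A,\mathbf B,\mathbf C)$ up to common column permutation and scaling. Indeed, two nonzero rank-one arrays are equal exactly when their three vectors agree up to scalars with product one. Uniqueness also implies that the array has rank $F$, because a shorter decomposition could be padded with zero terms.

## III. Roadmap of the Proofs

The original argument relies on the following result, stated here in the form given in [1].

**Lemma 1 (Permutation Lemma [5]).** *Let $\mathbf A$ be an $I\times F$ matrix without zero columns, and let $\bar{\mathbf A}$ be an $I\times\bar F$ matrix of rank $r$. Suppose that*

$$\omega(\mathbf x^H\bar{\mathbf A})\le F-r+1\quad\Longrightarrow\quad\omega(\mathbf x^H\mathbf A)\le\omega(\mathbf x^H\bar{\mathbf A})$$

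*for all $\mathbf x$. Then $F\le\bar F$. If $F=\bar F$, the two matrices agree up to permutation and nonzero scaling of columns.*

The subspace argument avoids this lemma by establishing, in turn, that:

1. the columns of $\mathbf M$ are independent;
2. $\mathbf X$ has rank $F$;
3. the competing factors $\bar{\mathbf M}$ and $\bar{\mathbf C}$ have rank $F$, so $\bar{\mathbf M}$ and $\mathbf M$ have the same column space;
4. each $\bar{\mathbf m}_g$ is a multiple of some $\mathbf m_f$;
5. this assignment is one-to-one, by independence of the $\bar{\mathbf m}_g$;
6. the columns of $\bar{\mathbf C}$ and $\mathbf C$ match, by cancellation of $\mathbf M$.

Our proof keeps only steps 1, 4 and 6. Step 4 needs just a vector that annihilates $F-1$ columns of $\bar{\mathbf C}$ without annihilating all of $\mathbf C$, and such a vector exists whatever $\bar{\mathbf C}$ is. Step 6 can then be carried out before the assignment is known to be one-to-one, and it proves that fact as well.

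The ingredients have precedents. Annihilating terms of a decomposition is the substitution method of algebraic complexity [12], and it is central to Rhodes's proof of Kruskal's theorem [13]. Vectors that isolate one competing term appear in [1], where they serve to check the hypothesis of Lemma 1 after $\bar{\mathbf C}$ has been shown to have full rank. Our necessity argument is the two-column construction of [1], written for any number of columns; for the known general necessity statement, see [7, Theorem 1.15]. The computation of minors is a case of the Cauchy–Binet formula, as in [7, Lemma 2.7]. Our contribution is the shorter route through the sufficiency proof.

## IV. Main Results

The first condition of [1] is the following.

**Condition A.** If $\mathbf M\mathbf y\in\mathcal S$, then $\omega(\mathbf y)\le1$.

**Theorem 1 (Jiang and Sidiropoulos [1]).** *Suppose that $\mathbf C$ has full column rank and that no term of (2) is zero. Then (2) is unique if and only if Condition A holds.*

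*Proof of sufficiency.* The $\mathbf m_f$ are independent: if $\mathbf M\mathbf y=\mathbf 0\in\mathcal S$, then $\omega(\mathbf y)\le1$, and so $\mathbf y=\mathbf 0$ because no $\mathbf m_f$ is zero.

Take a competing decomposition (3) and fix $g$. The span of the $F-1$ vectors $\bar{\mathbf c}_h$, $h\ne g$, cannot contain all $F$ independent vectors $\mathbf c_f$. Hence there is an $\mathbf x$ with $\bar{\mathbf c}_h^T\mathbf x=0$ for all $h\ne g$ and $\mathbf y:=\mathbf C^T\mathbf x\ne\mathbf 0$. Then

$$\mathbf M\mathbf y=\mathbf X\mathbf x=(\bar{\mathbf c}_g^T\mathbf x)\,\bar{\mathbf m}_g\in\mathcal S.$$

By Condition A, the left side is a nonzero multiple of a single column of $\mathbf M$. Thus $\bar{\mathbf m}_g=\lambda_g\mathbf m_{\pi(g)}$ for some scalar $\lambda_g$ and index $\pi(g)$.

Substitute this into (3) for every $g$, and compare the coefficients of $\mathbf m_f$ with those in (2):

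$$\mathbf c_f=\sum_{g:\ \pi(g)=f}\lambda_g\bar{\mathbf c}_g,\qquad f=1,\dots,F.$$

No sum is empty, since $\mathbf c_f\ne\mathbf 0$. So $\pi$ is a permutation, each sum has one term, and $\bar{\mathbf m}_g\bar{\mathbf c}_g^T=\mathbf m_{\pi(g)}\mathbf c_{\pi(g)}^T$. ∎

*Proof of necessity.* Let $\mathbf M\mathbf y\in\mathcal S$ with $\omega(\mathbf y)\ge2$. After renumbering the terms and scaling $\mathbf y$, we have $y_1=1$ and $y_2\ne0$. Then

$$\mathbf X=(\mathbf M\mathbf y)\,\mathbf c_1^T+\sum_{f=2}^F\mathbf m_f(\mathbf c_f-y_f\mathbf c_1)^T\tag{4}$$

is a competing decomposition. Its term with $f=2$ does not occur in (2), because $\mathbf c_2-y_2\mathbf c_1$ is not a multiple of any of the independent vectors $\mathbf c_f$. ∎

The second condition of [1] describes $\mathcal S$ by equations. For row indices $i_1,i_2$ of $\mathbf A$ and $j_1,j_2$ of $\mathbf B$, put

$$\alpha_{gh}:=a_{i_1,g}a_{i_2,h}-a_{i_1,h}a_{i_2,g},\qquad\beta_{gh}:=b_{j_1,g}b_{j_2,h}-b_{j_1,h}b_{j_2,g}.$$

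Let $\mathbf W_{i_1,i_2,j_1,j_2}$ be the symmetric $F\times F$ matrix with entries $\tfrac12\alpha_{gh}\beta_{gh}$.

**Condition B.** Every solution of the system

$$\mathbf y^T\mathbf W_{i_1,i_2,j_1,j_2}\,\mathbf y=0\quad\text{for all }i_1,i_2,j_1,j_2\tag{5}$$

has $\omega(\mathbf y)\le1$.

**Proposition 1 ([1]).** *Conditions A and B are equivalent.*

*Proof.* The vector $\mathbf M\mathbf y$ lists the entries of $\mathbf Z=\sum_fy_f\mathbf a_f\mathbf b_f^T$. It lies in $\mathcal S$ exactly when $\mathbf Z$ has rank at most one, that is, when all $2\times2$ minors of $\mathbf Z$ vanish. By linearity in each column, the minor on rows $i_1,i_2$ and columns $j_1,j_2$ is

$$\sum_{g,h}y_gy_h\,\alpha_{gh}\,b_{j_1,g}b_{j_2,h}=\frac12\sum_{g,h}y_gy_h\,\alpha_{gh}\beta_{gh},$$

where the equality uses $\alpha_{hg}=-\alpha_{gh}$. The right side is the quadratic form in (5). ∎

## V. Discussion

### A. An Example of ten Berge and Sidiropoulos

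Consider the following instance of the nonunique example of [6], which is also discussed in [1]:

$$\mathbf A=\mathbf B=\begin{bmatrix}1&0&0&1\\0&1&0&1\\0&0&1&0\end{bmatrix},\qquad\mathbf C=\mathbf I_4.$$

Any two columns of $\mathbf A$ are independent, so no $\mathbf y$ with $\omega(\mathbf y)=2$ violates Condition A. However, $\mathbf y=[1,1,0,-\tfrac12]^T$ gives

$$\mathbf M\mathbf y=\tfrac12(\mathbf a_1-\mathbf a_2)\otimes(\mathbf a_1-\mathbf a_2)\in\mathcal S,$$

and (4) produces a second decomposition. The necessity proof must therefore allow combinations of more than two columns.

### B. Decomposition Under CM Constraints

The proof of Theorem 1 uses only that $\mathcal S$ contains the $\mathbf m_f$ and is closed under multiplication by every scalar, including zero. It thus applies to any such set, and the CM results of [1] follow.

Call a complex vector or matrix *unit-modulus* if all its entries have modulus one. For a unit-modulus matrix $\mathbf M$ with entries $m_{p,f}$, consider the system

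$$\sum_{g\ne h}\left(m_{p,g}m_{p,h}^*-m_{q,g}m_{q,h}^*\right)y_gy_h^*=0\quad\text{for all rows }p,q.\tag{6}$$

**Corollary 1 ([1]).** *Let $\mathbf C$ have full column rank $F$.*

*(a) Let $\mathbf M$ be any unit-modulus matrix with $F$ columns. Then $\mathbf M\mathbf C^T$ is unique among $F$-term bilinear decompositions with a unit-modulus first factor if and only if every solution of (6) has $\omega(\mathbf y)\le1$.*

*(b) Let $\mathbf A$ and $\mathbf B$ be unit-modulus, and let $\mathbf M=\mathbf A\odot\mathbf B$. Then (2) is unique among $F$-term CP decompositions whose first two factors are unit-modulus if and only if every common solution of (5) and (6) has $\omega(\mathbf y)\le1$.*

*Proof.* The left side of (6) equals $|(\mathbf M\mathbf y)_p|^2-|(\mathbf M\mathbf y)_q|^2$, since the terms with $g=h$ cancel. So (6) says that $\mathbf M\mathbf y$ is a scalar multiple, possibly zero, of a unit-modulus vector.

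For (a), take $\mathcal S$ to be the set of these multiples. For (b), take the set of scalar multiples of $\mathbf a\otimes\mathbf b$ with $\mathbf a$ and $\mathbf b$ unit-modulus. If the entries of a nonzero Kronecker product have equal modulus, so do the entries of each factor. Hence in (b), $\mathbf M\mathbf y\in\mathcal S$ is equivalent to (5) and (6) together.

In both cases, the scalar in $\bar{\mathbf m}_g$ can be moved to $\bar{\mathbf c}_g$ without changing the term. The expressions (3) therefore give exactly the lists of terms allowed by the constraint, and the proof of Theorem 1 applies. ∎

## VI. Conclusions

For decompositions with nonzero terms and a full column rank factor, the conditions of [1] follow from isolating one competing term at a time, comparing coefficients, and using the identity (4). No rank of a competing factor has to be determined, and the same proof covers CM constraints. We make no uniqueness claim for models in which all three factors are rank deficient.

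## Appendix: A Condensed Proof of the Permutation Lemma

Nothing above depends on this appendix. The counting idea is Kruskal's [5], and it also drives the proofs in [1] and [14]. The closest version is Landsberg's [14], stated for equally many points, with one set distinct and the other spanning. Tracking a single difference of counts gives the full statement of Lemma 1 directly. It also dispenses with the auxiliary lemmas and the generic vectors used in [1].

*Proof of Lemma 1.* We may assume $\bar F\le F$, since otherwise there is nothing to prove. A *flat* is the span of a set of columns of $\bar{\mathbf A}$, possibly empty. For a flat $L$, let

$$d(L):=\#\{f:\mathbf a_f\notin L\}-\#\{g:\bar{\mathbf a}_g\notin L\}.$$

We claim that $d(L)\le0$ for every flat.

Let $V$ be the column space of $\bar{\mathbf A}$. By hypothesis, every $\mathbf x$ orthogonal to $V$ is orthogonal to the columns of $\mathbf A$. These columns therefore lie in $V$, and $d(V)=0$. If $\dim L=r-1$, choose a nonzero $\mathbf x\in V$ orthogonal to $L$. Since $L$ contains at least $r-1$ columns of $\bar{\mathbf A}$, we have $\omega(\mathbf x^H\bar{\mathbf A})\le F-r+1$. Hence $d(L)=\omega(\mathbf x^H\mathbf A)-\omega(\mathbf x^H\bar{\mathbf A})\le0$.

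If the claim fails, take a flat $L$ of largest dimension with $d(L)>0$. Let $L_1,\dots,L_n$ be the distinct flats obtained by adjoining to $L$ one column of $\bar{\mathbf A}$ outside it. Then $d(L_i)\le0$, and $n\ge2$ because $\dim L\le r-2$. The sets $L_i\setminus L$ are disjoint and cover the columns of $\bar{\mathbf A}$ outside $L$. In each of them, the number of columns of $\mathbf A$ minus the number of columns of $\bar{\mathbf A}$ is $d(L)-d(L_i)$. Thus

$$d(L)\ \ge\ \sum_{i=1}^n\bigl(d(L)-d(L_i)\bigr)\ \ge\ 2\,d(L),$$

a contradiction. This proves the claim.

For $L=\{\mathbf 0\}$, the claim says that $\bar{\mathbf A}$ has at least $F$ nonzero columns. So $\bar F=F$ and no column of $\bar{\mathbf A}$ is zero. For a line spanned by a column of $\bar{\mathbf A}$, the claim then says that the line holds at least as many columns of $\mathbf A$ as of $\bar{\mathbf A}$. These lines hold all $F$ columns of $\bar{\mathbf A}$, and $\mathbf A$ has only $F$ columns, none of them zero. The counts therefore agree on every line, and matching the columns line by line completes the proof. ∎

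## References

[1] T. Jiang and N. D. Sidiropoulos, "Kruskal's permutation lemma and the identification of CANDECOMP/PARAFAC and bilinear models with constant modulus constraints," *IEEE Trans. Signal Process.*, vol. 52, no. 9, pp. 2625–2636, 2004.

[2] J. D. Carroll and J. J. Chang, "Analysis of individual differences in multidimensional scaling via an N-way generalization of 'Eckart–Young' decomposition," *Psychometrika*, vol. 35, pp. 283–319, 1970.

[3] R. A. Harshman, "Foundations of the PARAFAC procedure," *UCLA Working Papers in Phonetics*, vol. 16, pp. 1–84, 1970.

[4] N. D. Sidiropoulos, G. B. Giannakis, and R. Bro, "Blind PARAFAC receivers for DS-CDMA systems," *IEEE Trans. Signal Process.*, vol. 48, pp. 810–823, 2000.

[5] J. B. Kruskal, "Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics," *Linear Algebra Appl.*, vol. 18, pp. 95–138, 1977.

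[6] J. M. F. ten Berge and N. D. Sidiropoulos, "On uniqueness in CANDECOMP/PARAFAC," *Psychometrika*, vol. 67, pp. 399–409, 2002.

[7] I. Domanov and L. De Lathauwer, "On the uniqueness of the canonical polyadic decomposition of third-order tensors—Part I: Basic results and uniqueness of one factor matrix," arXiv:1301.4602, 2013.

[8] N. D. Sidiropoulos, L. De Lathauwer, X. Fu, K. Huang, E. E. Papalexakis, and C. Faloutsos, "Tensor decomposition for signal processing and machine learning," arXiv:1607.01668, 2016.

[9] L. De Lathauwer, "A link between the canonical decomposition in multilinear algebra and simultaneous matrix diagonalization," *SIAM J. Matrix Anal. Appl.*, vol. 28, pp. 642–666, 2006.

[10] N. Johnston, B. Lovitz, and A. Vijayaraghavan, "Computing linear sections of varieties: Quantum entanglement, tensor decompositions and beyond," arXiv:2212.03851, 2022.

[11] I. Domanov and L. De Lathauwer, "Generic uniqueness of a structured matrix factorization and applications in blind source separation," arXiv:1601.01173, 2016.

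[12] P. Bürgisser, M. Clausen, and M. A. Shokrollahi, *Algebraic Complexity Theory*. Berlin: Springer, 1997.

[13] J. A. Rhodes, "A concise proof of Kruskal's theorem on tensor decomposition," arXiv:0901.1796, 2009.

[14] J. M. Landsberg, "Kruskal's theorem," arXiv:0902.0543, 2009.
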